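\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cT}{{\mathcal T}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Perturbing the biconjugate of a convex function:\\
A short proof by Jensen's inequality with an error term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\phi$ be a convex function with a positive definite Hessian at a point $x$, and let $h$ be a test function. Salim proved that, for $t$ in an explicit interval around $0$, the biconjugate of $\phi+th$ has the same value and the same gradient at $x$ as $\phi+th$. We prove this theorem, on the same interval, in three displayed lines. The argument uses Taylor's formula, one application of Jensen's inequality with an error term, and the definition of the Fenchel transform. It needs no subdifferentials and no representation theorem for the biconjugate.

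Salim also states an almost everywhere corollary under strict convexity alone. We show separately that this corollary is true in dimension one and false in every higher dimension.
\end{abstract}

\section{Introduction}

\subsection{Mathematical context}

The transport problem of \citet{monge} asks for the cheapest way to move one distribution of mass onto another. For the quadratic cost, \citet{brenier} identified the solution as the gradient of a convex function. Variational arguments in this field therefore call for perturbations of convex functions, although adding a test function may destroy convexity. In his proof of Brenier's theorem, \citet{gangbo} dealt with this by differentiating the Fenchel transform with respect to the perturbation.

One can also restore convexity by replacing $\phi+th$ with its biconjugate $(\phi+th)^{**}$. For strictly convex $\phi$, \citet{lrp} showed that this changes the values by $o(t)$, and \citet{liu} showed that the rate is sharp. \citet{gk} give a differentiation formula for the double $c$-transform. The corresponding question for gradients is whether
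\begin{equation}\label{eq:goal}
\nabla(\phi+th)^{**}(x)=\nabla\phi(x)+t\nabla h(x)+o(t).
\end{equation}
The main theorem of \citet[Proposition~1]{salim} answers it at every point where $\nabla^2\phi(x)$ exists and is positive definite. At such a point the remainder vanishes for all small $t$.

\subsection{Social context}

Salim's theorem comes from a documented experiment with the language model GPT-5-Pro. According to that account, the model conjectured that the remainder vanishes, and it supplied the estimate near $x$ and a subgradient argument for the gradient. Salim proposed showing that $\phi+th$ lies above its tangent at $x$. He also completed the estimate far from $x$, where the model's attempts had failed. We know of no other proof of the theorem.

\subsection{Contribution}

We give a shorter and more elementary proof, with the same hypotheses and constants. We keep Salim's aim of comparing $\phi+th$ with its tangent, and we keep the Taylor estimate near $x$. The rest of the argument is replaced by two observations. First, $\phi+th$ satisfies Jensen's inequality up to $2|t|\|h\|_\infty$, which settles all distant points at once. Second, the biconjugate is squeezed between $\phi+th$ and its tangent, which gives the value and the gradient together.

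Both devices are classical. Functions satisfying Jensen's inequality up to a constant are the approximately convex functions of \citet{hu}. Local-to-global principles for bounded perturbations of convex functions are developed by \citet{phu}. The squeeze is folklore. Our contribution is to notice that these devices suffice.

We also determine when strict convexity alone gives~\eqref{eq:goal} almost everywhere (a.e.), as asserted in \citet[Proposition~2]{salim}. This happens only in dimension one.

\subsection{Outline}

Section~\ref{sec:math} contains the theorem, its complete proof, and the a.e.\ statements. Section~\ref{sec:summary} compares the two proofs, and Section~\ref{sec:ccl} concludes. The Appendix treats strict convexity and plays no part in the proof of the theorem.

\section{Main mathematical result}\label{sec:math}

For $f:\bR^d\to\bR$, write
\[
f^*(p):=\sup_y\,\big(\langle p,y\rangle-f(y)\big),\qquad
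f^{**}(y):=\sup_p\,\big(\langle p,y\rangle-f^*(p)\big).
\]
We use two facts, both immediate from the definitions.
\begin{enumerate}[(A)]
\item If $g=\psi+k$ with $\psi$ convex and $|k|\le m$, then $g(su)\le(1-s)g(0)+sg(u)+2m$ for $s\in[0,1]$. Indeed, $\psi$ satisfies this inequality with no error, and $k(su)-(1-s)k(0)-sk(u)\le 2m$.
\item If $a$ is affine and $a\le f$, then $a\le f^{**}\le f$. Indeed, writing $a=\langle p,\cdot\rangle-b$, we have $f^*(p)\le b$, so $f^{**}\ge a$. Moreover, $\langle q,y\rangle-f^*(q)\le f(y)$ for all $q$ and $y$.
\end{enumerate}

The main result is the following theorem of \citet{salim}.

\begin{proposition}\label{prop:main}
Suppose that the convex function $\phi:\bR^d\to\bR$ is twice differentiable at $x$, with a symmetric Hessian whose least eigenvalue $\lambda$ is positive. Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
\phi(x+u)\ge\phi(x)+\langle\nabla\phi(x),u\rangle+\frac{\lambda}{4}\|u\|^2
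\qquad\text{for }\|u\|\le\delta .
\end{equation}
Given $h\in C_c^2(\bR^d)$, put $L:=\|\nabla^2h\|_\infty$, $M:=\|h\|_\infty$ and
\[
t_x:=\min\left(\frac{\lambda}{4L},\frac{\lambda\delta^2}{64M}\right).
\]
If $|t|<t_x$, then $(\phi+th)^{**}$ is differentiable at $x$, and
\begin{equation}\label{eq:result}
(\phi+th)^{**}(x)=\phi(x)+th(x),\qquad
\nabla(\phi+th)^{**}(x)=\nabla\phi(x)+t\nabla h(x).
\end{equation}
\end{proposition}

\begin{remark}
Taylor's formula at $x$ provides $\delta$. The radius used by Salim satisfies~\eqref{eq:delta} (on the boundary, by continuity of $\phi$), so his whole range of $t$ is covered. For $h=0$ we read $t_x=\infty$. Nothing is assumed about the Hessian of $\phi$ at other points.
\end{remark}

\begin{proof}
Let $f:=\phi+th$, let $a(y):=f(x)+\langle\nabla f(x),y-x\rangle$ be its tangent at $x$, and let $g(u):=(f-a)(x+u)$.

\paragraph{The sign of $g$.}
For $\|u\|\le\delta$, inequality~\eqref{eq:delta} and Taylor's inequality for $th$ give
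\begin{equation}\label{eq:near}
g(u)\ge\Big(\frac{\lambda}{4}-\frac{|t|L}{2}\Big)\|u\|^2\ge\frac{\lambda}{8}\|u\|^2 .
\end{equation}
For $\|u\|>\delta$, put $s:=\delta/\|u\|$. Since $\phi-a$ is convex, $|th|\le|t|M$ and $g(0)=0$, inequality~\eqref{eq:near} at $su$ and (A) give
\begin{equation}\label{eq:far}
\frac{\lambda\delta^2}{8}\le g(su)\le s\,g(u)+2|t|M\le s\,g(u)+\frac{\lambda\delta^2}{32}.
\end{equation}
Thus $g\ge0$ everywhere, that is, $a\le f$.

\paragraph{Conclusion.}
By (B) and the differentiability of $f$ at $x$,
\begin{equation}\label{eq:squeeze}
0\le f^{**}(x+u)-a(x+u)\le g(u)=o(\|u\|).
\end{equation}
As $g(0)=0$, this says that $a$ is also the tangent of $f^{**}$ at $x$, which is~\eqref{eq:result}.
\end{proof}

The a.e.\ expansion follows at once.

\begin{proposition}\label{prop:ae}
Let $\phi:\bR^d\to\bR$ be convex, with a positive definite Hessian at a.e.\ point, and let $h\in C_c^2(\bR^d)$. For a.e.\ $x$, the map $t\mapsto\nabla(\phi+th)^{**}(x)$ is defined near $0$, and its derivative at $0$ is $\nabla h(x)$.
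\end{proposition}

\begin{proof}
By Proposition~\ref{prop:main}, this map equals $\nabla\phi(x)+t\nabla h(x)$ on $(-t_x,t_x)$.
\end{proof}

\citet[Proposition~2]{salim} states this conclusion for all strictly convex $\phi$, on the ground that their Hessians are positive definite a.e. That need not be so. A primitive of a continuous, strictly increasing singular function is strictly convex, yet its second derivative vanishes a.e. The Appendix proves that the statement itself depends on the dimension.

\begin{proposition}\label{prop:strict}
\leavevmode
\begin{enumerate}[(a)]
\item If $d=1$, $\phi$ is strictly convex and $h\in C_c^2(\bR)$, then~\eqref{eq:goal} holds at every point where $\phi$ is differentiable, hence a.e.
\item If $d\ge2$, there are a strictly convex $\phi:\bR^d\to\bR$, a function $h\in C_c^\infty(\bR^d)$ and positive numbers $t_k\to0$ such that, for a.e.\ $x\in[0,1]^d$, the gradients below exist and
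\[
\frac{\|\nabla(\phi+t_kh)^{**}(x)-\nabla\phi(x)\|}{t_k}\longrightarrow\infty .
\]
\end{enumerate}
\end{proposition}

\section{Summary of the simplification}\label{sec:summary}

The proof in \citet{salim} has five stages and seventeen numbered displays. Its first stage is our inequality~\eqref{eq:near}.

The next two stages treat the sphere $\|u\|=\delta$ and its exterior. They convert the estimate on $f$ into one on $\phi$, introduce an auxiliary affine function, propagate the estimate outwards by contradiction, and convert it back into an estimate on $f$. Inequality~\eqref{eq:far} replaces all of this. Affine terms cancel in Jensen's inequality, so it can be applied directly to $f-a$. The unbounded term $t\langle\nabla h(x),u\rangle$ never has to be estimated.

The last two stages identify the value and the gradient separately. The value comes from the description of $f^{**}$ as a supremum of affine minorants. The gradient comes from the existence of subgradients, a computation with directional derivatives, and the theorem that a unique subgradient implies differentiability \citep[Section~12 and Theorems~23.4 and~25.1]{rock}. Inequality~\eqref{eq:squeeze} replaces both stages and uses none of these results, nor even the convexity of $f^{**}$.

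The shorter proof also gives slightly more. With $c:=\lambda/4-|t|L/2$ in place of $\lambda/8$, it needs only $c\delta^2\ge2|t|M$. Hence~\eqref{eq:result} holds for
\[
|t|\le\frac{\lambda\delta^2}{2L\delta^2+8M},
\]
and this threshold is at least $\frac85t_x$. Compactness is never used, so the argument also applies in a Hilbert space, with $h$ bounded and $\nabla h$ Lipschitz.

\section{Conclusion}\label{sec:ccl}

Salim's theorem follows from a local Taylor bound, an approximate Jensen inequality and a squeeze. Its hypothesis on the Hessian cannot be replaced by strict convexity when $d\ge2$, even if one asks only for the first-order expansion~\eqref{eq:goal} almost everywhere.

\newpage
\appendix

\section{Strict convexity alone}

We prove Proposition~\ref{prop:strict}. For convex $\phi$ and bounded $h$, the function $(\phi+th)^{**}$ is convex, as a supremum of affine functions. It is finite by (B), because $\phi+th$ has an affine minorant.

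\subsection{Dimension one}

Let $f:=\phi+th$ and $G:=f^{**}$, and write $S(y):=(f(y)-f(x))/(y-x)$ for $y\ne x$. We first show that $G$ is differentiable at $x$ and that
\begin{equation}\label{eq:slopes}
\inf_{y>x}S(y)\le G'(x)\le\sup_{y<x}S(y).
\end{equation}
If $G(x)=f(x)$, a supporting line of $G$ at $x$ touches $f$ from below, so it is the tangent of $f$. The squeeze~\eqref{eq:squeeze} gives $G'(x)=f'(x)$, and~\eqref{eq:slopes} follows.

Suppose that $G(x)<f(x)$. Let $m_+(q)$ and $m_-(q)$ be the infima of $f(y)-q(y-x)$ over $y\ge x$ and over $y\le x$, respectively. Then
\[
\min(m_+(q),m_-(q))=qx-f^*(q)\le G(x).
\]
Let $p$ be a subgradient of $G$ at $x$. If $q>p$, then $m_-(q)>G(x)$. To see this, use the continuity of $f$ near $x$, and elsewhere use $f(y)-q(y-x)\ge G(x)+(q-p)(x-y)$. Symmetrically, $m_+(q)>G(x)$ if $q<p$. Hence no $q$ lies strictly between two subgradients, and $G'(x)=p$ exists. For every $q>p$ we must have $m_+(q)\le G(x)<f(x)$, so $S(y)<q$ for some $y>x$. This proves the first inequality in~\eqref{eq:slopes}, and the second is symmetric.

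Now fix $r>0$, put $L:=\|h''\|_\infty$, and consider slopes of chords over $[x,y]$. For $x<y\le x+r$, the slope of $\phi$ is at least $\phi'(x)$, and that of $h$ is within $Lr$ of $h'(x)$. For $y>x+r$, strict convexity makes the slope of $\phi$ exceed $\phi'(x)$ by at least a positive constant depending on $r$. The slope of $th$ is within $2|t|\|h'\|_\infty$ of $th'(x)$. So, for small $|t|$, we have $S(y)\ge f'(x)-|t|Lr$ for all $y>x$. Symmetrically, $S(y)\le f'(x)+|t|Lr$ for all $y<x$. By~\eqref{eq:slopes}, $|G'(x)-f'(x)|\le|t|Lr$ for small $|t|$. Since $r$ is arbitrary, (a) follows. \qed

\subsection{Higher dimensions}

The mechanism is that of Schwarz's lantern: on a flat obtuse triangle, the affine interpolant of a smooth function can have a very large gradient (see \citealp{ba}). Let $Q:=[0,1]^d$, and fix $h\in C_c^\infty(\bR^d)$ with $h(y)=-y_1^2$ on $Q$.

\paragraph{The cells.}
For an integer $n\ge1$, let $\Lambda_n$ consist of the linear forms
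\[
\tfrac12(n^3y_2+ny_1),\qquad \tfrac12(n^3y_2-ny_1),\qquad n^3y_2,\qquad ny_i\quad(3\le i\le d).
\]
The hyperplanes $\{\ell=j\}$, for $\ell\in\Lambda_n$ and $j\in\bZ$, cut $\bR^d$ into closed polytopes, which we call $n$-cells. Each is the product of a triangle with vertices of the form
\[
(c-n^{-1},c'),\qquad(c+n^{-1},c'),\qquad(c,c'\pm n^{-3})
\]
and a $(d-2)$-dimensional cube of side $1/n$. For an $n$-cell $T\subset Q$, let $b_T$ be the affine function of $(y_1,y_2)$ that agrees with $h$ at the vertices of $T$. By concavity, $h\ge b_T$ on $T$. The function $b_T$ equals $-c^2$ at the apex of the triangle and $-c^2-n^{-2}$ at the midpoint of its base, so
\begin{equation}\label{eq:steep}
\|\nabla b_T\|\ge n .
\end{equation}

Let $\rho:\bR\to\bR$ interpolate $s^2$ affinely between consecutive integers, and put $P_n:=\sum_{\ell\in\Lambda_n}\rho\circ\ell$. This function is convex and nonnegative, and on each $n$-cell $T$ it agrees with an affine function $p_T$. The slope of $\rho$ jumps by $2$ at each integer. Hence $P_n-p_T$ dominates the largest violation of the inequalities $j_\ell\le\ell\le j_\ell+1$ that define $T$. By \citet{hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus, for some $\kappa_T>0$,
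\begin{equation}\label{eq:sharp}
P_n-p_T\ge\kappa_T\dist(\cdot,T)\qquad\text{on }\bR^d .
\end{equation}

\paragraph{The construction.}
Starting from $\psi_0=0$, we define $\psi_k:=\psi_{k-1}+\varepsilon_kP_{n_k}$ by making the following choices in order.
\begin{enumerate}[(i)]
\item Choose $n_k\ge k$, a finite family $\cT_k$ of $n_k$-cells in $Q$ on each of which $\psi_{k-1}$ is affine, and $r_k>0$, such that
\[
E_k:=\{x:\ \overline B(x,r_k)\subset T\text{ for some }T\in\cT_k\}
\]
satisfies $|Q\setminus E_k|\le2^{-k}$. This is possible because the diameter of the $n$-cells tends to $0$. We need only discard the cells that meet $\partial Q$ or one of the finitely many earlier hyperplanes meeting $Q$, and then take $r_k$ small.

\item Choose $\varepsilon_k>0$ such that $\varepsilon_kP_{n_k}\le2^{-k}\min(1,t_1r_1,\dots,t_{k-1}r_{k-1})$ on $[-k,k]^d$. For $T\in\cT_k$, let $a_T$ be the affine function equal to $\psi_k$ on $T$.

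\item Choose $t_k\in(0,1/k)$ such that $\psi_k+t_kh\ge a_T+t_kb_T$ on $\bR^d$ for all $T\in\cT_k$. This is possible because $\psi_k-a_T\ge\varepsilon_k\kappa_T\dist(\cdot,T)$, by~\eqref{eq:sharp} and the convexity of $\psi_{k-1}$, while $h-b_T$ is Lipschitz on $\bR^d$ and nonnegative on $T$.
\end{enumerate}
By (ii), $\phi:=\sum_k\varepsilon_kP_{n_k}$ is finite and convex, with $\phi\ge\psi_k$ on $\bR^d$ and $\phi\le\psi_k+t_kr_k$ on $Q$. On any nontrivial segment, some form in $\Lambda_{n_k}$ varies by more than $1$ once $k$ is large. Then $P_{n_k}$, and hence $\phi$, is not affine on that segment. So $\phi$ is strictly convex.

\paragraph{Conclusion.}
Let $G_k:=(\phi+t_kh)^{**}$ and $T\in\cT_k$. By (iii) and (B), $G_k\ge a_T+t_kb_T$. At the vertices of $T$ we have
\[
G_k\le\phi+t_kh\le a_T+t_kb_T+t_kr_k,
\]
and convexity extends the resulting bound on $G_k$ to all of $T$. Thus the convex functions $\phi-a_T$ and $G_k-a_T-t_kb_T$ take values in $[0,t_kr_k]$ on $T$. If $\overline B(x,r_k)\subset T$ and both are differentiable at $x$, their gradients at $x$ therefore have norm at most $t_k$. With~\eqref{eq:steep}, this gives
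\[
\|\nabla G_k(x)-\nabla\phi(x)\|\ge t_k(n_k-2).
\]
Finite convex functions are differentiable a.e.\ \citep[Theorem~25.5]{rock}. By the Borel--Cantelli lemma, a.e.\ $x\in Q$ lies in $E_k$ for all large $k$. Since $n_k\to\infty$, (b) follows. \qed

\end{document}
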